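\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bQ}{\bar{Q}}
\newcommand{\bL}{\bar{\Lambda}}

\begin{document}

\title{Necessary and Sufficient Convergence Conditions for the Information Matrices of a State Estimator based on Gaussian Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed static state estimation by Gaussian Belief Propagation (BP) with vector states. Marelli, Sui, Fu and Sun proved that the information matrices converge exponentially to positive definite limits when the measurements are pairwise and satisfy a dominance condition. We determine exactly when this conclusion holds, for measurements involving any number of nodes. The information matrices sent by the nodes have positive definite limits if and only if a strict dimension inequality of Hall type is satisfied. The inequality does not involve the noise covariances, and it holds for every system that remains observable after the loss of any one joint measurement. When it fails, the kernels of the limits form a family of subspaces that violates it the most. We also settle the case of equality, and show that convergence to positive definite limits is always exponential.
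\end{abstract}

\section{Introduction}

In a power grid or a sensor network, each node typically wants to estimate its own state from measurements that it shares with a few neighbours. Many nodes cannot do this alone. In range-based localization, for instance, only a few anchors measure their own positions, and each shared measurement is a single number.

Gaussian Belief Propagation (BP) is a natural distributed estimator for such problems. Its messages consist of information vectors and information matrices. The matrices evolve independently of the measured values. They are inverted at every step, they supply the reported error covariances, and they determine the coefficients of the recursion for the estimates. It is therefore important to know when they converge to positive definite limits.

For scalar states, convergence is known under diagonal dominance~\cite{WF}, walk-summability~\cite{MJW} and convex decomposability~\cite{MVR}. Su and Wu~\cite{SW} gave an exact criterion for the scalar variances, which is tested by a semidefinite program. Watanabe~\cite{Wat} recently related the positive fixed points to the spectrum of an operator on the universal covering tree, and gave a uniqueness criterion for block models. Cosovic \emph{et al.}~\cite{Cos} used scalar BP variances for observability analysis in power systems.

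For vector states, Kamper \emph{et al.}~\cite{KSP} extended walk-summability. Du \emph{et al.}~\cite{Du,Du2} proved exponential convergence of the information matrices, from any positive semidefinite initialization, when every node has a positive definite prior and the measurement matrices have full column rank. The analysis in~\cite{Sui} similarly requires each node to observe its whole state. The closest work is that of Marelli, Sui, Fu and Sun~\cite{MSFS}. Their Theorem~1 needs no priors. It assumes that the measurements are pairwise and that, at each node, every joint measurement carries less information than all the other measurements together.

These vector conditions have two limitations. Firstly, they are only sufficient. Secondly, those in~\cite{Du,Du2,Sui,MSFS} exclude standard applications. In planar range-based localization, \cite{Du,Du2,Sui} need prior information at every node, and \cite{MSFS} needs at least five neighbours at every node without a self measurement.

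In this paper we give exact conditions for the algorithm of~\cite{MSFS}, extended to arbitrary factor graphs. Choose at each node a subspace of states that its self measurement does not see. The \emph{deficiency} of this choice is the number of unknowns it contains minus the number of measurement dimensions it excites. Our results are as follows.
\begin{itemize}
\item The information matrices sent by the nodes have positive definite limits if and only if every nonzero choice has negative deficiency (Theorem~\ref{thm:main}). This is exactly the class of systems to which the rate bound of~\cite[Theorem~1]{MSFS} extends. It contains the models of~\cite{Du,Du2,Sui,MSFS}, and every system whose observability survives the loss of any one joint measurement.
\item In general, the kernels of the limiting information matrices maximize the deficiency. If the maximum is positive, some reported covariances grow exponentially (Theorem~\ref{thm:kernel}).
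\item If the maximum is zero, the reported covariances stay bounded if and only if the largest maximizer splits into stable parts. Whenever they stay bounded, they converge exponentially (Theorem~\ref{thm:critical}).
\end{itemize}
None of these conditions involves the noise covariances.

Several ingredients have a history. Our trace count is a BP version of Foster's theorem on effective resistances~\cite{Fos}. Deficiency of subspaces underlies the Dulmage--Mendelsohn decomposition of partitioned matrices and the noncommutative rank~\cite{IIM,HH}. It is known that the von Neumann rank of an operator over a free group is an integer given by a noncommutative rank~\cite{Lin,MSY}, and related index formulas describe the point spectrum of covering trees~\cite{Aom,BGM}. Lemmas~\ref{lem:limit} and~\ref{lem:upper} are counterparts of these facts for the BP iterates. We prove them directly, since we need the kernels of the limits and not only a rank.

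Section~\ref{sec:form} describes the model and the algorithm. Section~\ref{sec:conv} proves the main theorem. Sections~\ref{sec:ker} and~\ref{sec:crit} treat singular limits and the critical case. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. The lemmas are proved in the Appendix.

\section{Problem Formulation}\label{sec:form}

There are finitely many nodes $i$, with unknown states $x_i\in\mathbb{R}^{n_i}$ and total dimension $n=\sum_i n_i$. The \emph{self measurements} and \emph{joint measurements} are
\[
z_i=C_ix_i+v_i,\qquad z_a=\sum_{i\in\F_a}C_{a,i}x_i+v_a .
\]
Here $\F_a$ is the set of at least two nodes involved in the joint measurement $a$. The noises are independent Gaussian vectors with covariances $R_i>0$ and $R_a>0$. The measurement matrices are arbitrary, and $C_i=0$ is allowed.

Let $\N_i=\{a:i\in\F_a\}$, and call $(i,a)$ a \emph{link} if $a\in\N_i$. We take the bipartite graph formed by the links to be connected, with at least one joint measurement. The system is \emph{pairwise} if $|\F_a|=2$ for all $a$. It is \emph{observable} if the noise-free measurements determine all the states.

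Multiplying $z_i$ by $R_i^{-1/2}$ and $z_a$ by $R_a^{-1/2}$ changes neither the information matrices of BP nor the conditions below. We thus take $R_i=I$ and $R_a=I$, and write $S_i=C_i^TC_i$. Algorithm~\ref{alg} gives the recursion for the information matrices. For pairwise systems it is the recursion of~\cite[Algorithm~1]{MSFS}, with the same initialization. The covariance reported by node $i$ at time $k$ is $Q_i^{-1}(k)$.

\begin{algorithm}[h]
\caption{Information matrices of the BP-based estimator}\label{alg}
1) \textbf{Initialization:} For each link, set $T_{i\to a}(0)=0$, $R_{a\to i}(0)=I$ and $Q_{a\to i}(0)=C_{a,i}^TC_{a,i}$.

2) \textbf{Main loop:} For $k=1,2,\ldots$, compute
\begin{align*}
Q_i(k)&=S_i+\sum_{a\in\N_i}Q_{a\to i}(k-1), & Q_{i\to a}(k)&=Q_i(k)-Q_{a\to i}(k-1),\\
T_{i\to a}(k)&=C_{a,i}Q_{i\to a}^{-1}(k)C_{a,i}^T, & R_{a\to i}(k)&=I+\sum_{j\in\F_a\setminus i}T_{j\to a}(k),\\
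Q_{a\to i}(k)&=C_{a,i}^TR_{a\to i}^{-1}(k)C_{a,i}.
\end{align*}
\end{algorithm}

We call the system \emph{well posed} if $Q_{i\to a}(1)>0$ for every link. Since $\ker Q_{a\to i}(k)=\ker C_{a,i}$, all later $Q_{i\to a}(k)$ are then positive definite too. The update of the matrices $T_{i\to a}$ preserves order and starts from zero. Hence, as in~\cite[Lemma~1]{MSFS}, the matrices $T$ and $R$ are nondecreasing in $k$ and the matrices $Q$ are nonincreasing. We denote the limits of the latter by $\bQ_i$, $\bQ_{i\to a}$ and $\bQ_{a\to i}$. They may be singular.

The hypothesis of~\cite{MSFS} is that the system is pairwise and
\begin{equation}\label{eq:dom}
S_i+\sum_{b\in\N_i\setminus a}C_{b,i}^TC_{b,i}>C_{a,i}^TC_{a,i}\quad\text{for every link }(i,a).
\end{equation}
We replace it by a dimension count. A \emph{family} is a collection $V=(V_i)$ of subspaces $V_i\subseteq\ker C_i$. Define
\[
W_a(V)=\sum_{i\in\F_a}C_{a,i}V_i,\qquad
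\delta(V)=\sum_i\dim V_i-\sum_a\dim W_a(V).
\]
The integer $\delta(V)$ is the \emph{deficiency} of $V$. Sums, intersections and inclusions of families are taken node by node.

\begin{ass}[Redundancy]\label{ass}
$\delta(V)<0$ for every family $V\ne0$.
\end{ass}

\begin{rem}
Suppose that states and measurements are scalar and all $C_{a,i}\neq0$. Then Assumption~\ref{ass} says that every nonempty set $U$ of nodes without self measurements is involved in more than $|U|$ joint measurements. This is the strict form of Hall's matching condition.
\end{rem}

\section{Convergence Analysis for Information Matrices}\label{sec:conv}

In this section we show that Assumption~\ref{ass} is necessary and sufficient. We begin with three lemmas, valid for every well-posed system. Put
\[
K_i=\ker\bQ_i,\qquad L_{i\to a}=\ker\bQ_{i\to a},\qquad V_i^L=\sum_{a\in\N_i}L_{i\to a}.
\]
As $S_i\le\bQ_{i\to a}\le\bQ_i$, we have $K_i\subseteq L_{i\to a}\subseteq\ker C_i$. So $K$ and $V^L$ are families. Let $C_a$ be the block row formed by the $C_{a,i}$, $i\in\F_a$, and let
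\[
\Lambda_a(k)=\diag\big(Q_{i\to a}(k):i\in\F_a\big)+C_a^TC_a ,
\]
with limit $\bL_a$. Completing the square gives, for any $F\subseteq\F_a$, any vector $u$ and $k\ge1$,
\begin{equation}\label{eq:var}
u^T\Big(I+\sum_{j\in F}T_{j\to a}(k)\Big)^{-1}u
=\min_{(y_j)}\Big\{\Big\|u+\sum_{j\in F}C_{a,j}y_j\Big\|^2+\sum_{j\in F}y_j^TQ_{j\to a}(k)y_j\Big\}.
\end{equation}
For $F=\F_a\setminus i$ and $u=C_{a,i}x$, the left side is $x^TQ_{a\to i}(k)x$.

\begin{lem}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(i)] The quantity~\eqref{eq:var} tends to zero if and only if $u\in\sum_{j\in F}C_{a,j}L_{j\to a}$.
\item[(ii)] For every link, $x^T\bQ_ix=\min\{y^T\bL_ay:y_i=x\}$.
\item[(iii)] The subspaces $L_{i\to a}$, $a\in\N_i$, are mutually orthogonal with respect to $\bQ_i$. Moreover, $W_a(V^L)=\sum_{j\in\F_a}C_{a,j}L_{j\to a}$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:basic}.
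\end{proof}

In centralized least squares, the trace of the hat matrix equals the number of unknowns. Our main tool is the BP version of this trace,
\[
h(k)=\sum_i\tr\big(S_iQ_i^{-1}(k)\big)+\sum_a\tr H_a(k),
\]
where
\[
H_a(k)=C_a\Lambda_a^{-1}(k)C_a^T=I-\Big(I+\sum_{i\in\F_a}T_{i\to a}(k)\Big)^{-1}.
\]

\begin{lem}\label{lem:trace}
For all $k\ge1$, we have $\sum_i\tr\big(Q_i^{-1}(k)Q_i(k+1)\big)\le h(k)\le n$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:trace}.
\end{proof}

\begin{lem}\label{lem:limit}
$\lim_{k\to\infty}h(k)=n-\delta(K)$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

We also use the following identity. If $Q>0$, $R>0$ and $T=CQ^{-1}C^T$, then $(Q+C^TR^{-1}C)^{-1}C^TR^{-1}=Q^{-1}C^T(R+T)^{-1}$, so
\begin{equation}\label{eq:id}
\tr\big[(Q+C^TR^{-1}C)^{-1}C^TR^{-1}C\big]=\tr\big[T(R+T)^{-1}\big].
\end{equation}

When all $\bQ_{i\to a}>0$, the matrices $T_{i\to a}(k)$ and $R_{a\to i}(k)$ have finite limits $\bar T_{i\to a}$ and $\bar R_{a\to i}$. We can then define
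\[
\rho=\max_{(i,a)}\big\|I-\bar R_{a\to i}^{-1}\big\|<1,\qquad
\alpha=\max_{(i,a)}\big\|\bQ_{i\to a}^{-1/2}Q_{i\to a}(1)\bQ_{i\to a}^{-1/2}-I\big\|,
\]
and $\Delta Q_i(k)=\bQ_i^{-1/2}Q_i(k)\bQ_i^{-1/2}-I$. For pairwise systems these are the quantities in~\cite[Theorem~1]{MSFS}. We can now state the main result.

\begin{thm}\label{thm:main}
Assumption~\ref{ass} holds if and only if the system is well posed and $\bQ_{i\to a}>0$ for every link. In that case $\bQ_i>0$ for every node $i$, and
\begin{equation}\label{eq:rate}
0\le\Delta Q_i(k)\le\frac{\rho^k}{1-\rho^k}\,I\quad(k\ge1),\qquad
\Delta Q_i(k)\le\alpha\rho^{k-1}I\quad(k\ge2).
\end{equation}
\end{thm}

\begin{proof}
\emph{Sufficiency.} Let Assumption~\ref{ass} hold. Suppose that $0\ne x\in\ker Q_{i\to a}(1)$. Take $V_i=\mathrm{span}\{x\}$ and $V_j=0$ for $j\ne i$. This family has $W_b(V)=0$ for $b\ne a$, so $\delta(V)\ge0$, a contradiction. Thus the system is well posed.

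Lemmas~\ref{lem:trace} and~\ref{lem:limit} give $\delta(K)\ge0$. Hence $K=0$, that is, all $\bQ_i>0$. By Lemma~\ref{lem:basic}(iii), the sum defining $V_i^L$ is now direct, and
\[
\sum_a\dim W_a(V^L)\le\sum_{(i,a)}\dim L_{i\to a}=\sum_i\dim V_i^L .
\]
So $\delta(V^L)\ge0$ and $V^L=0$. This means that all $\bQ_{i\to a}>0$.

\emph{Necessity.} Let all $\bQ_{i\to a}>0$ and let $V\ne0$ be a family. Let the columns of $B_i$ be a basis of $V_i$, and put
\[
T^V_{i\to a}=C_{a,i}B_i(B_i^T\bQ_{i\to a}B_i)^{-1}B_i^TC_{a,i}^T,\qquad T_a^V=\sum_{i\in\F_a}T^V_{i\to a},
\]
with $T^V_{i\to a}=0$ if $V_i=0$. The range of $T_a^V$ is $W_a(V)$. Also $T^V_{j\to a}\le\bar T_{j\to a}$, so $\bar R_{a\to i}+T^V_{i\to a}\ge I+T^V_a$. Using $S_iB_i=0$ and~\eqref{eq:id},
\begin{align*}
\dim V_i&=\sum_{a\in\N_i}\tr\big[(B_i^T\bQ_iB_i)^{-1}B_i^T\bQ_{a\to i}B_i\big]\\
&=\sum_{a\in\N_i}\tr\big[T^V_{i\to a}(\bar R_{a\to i}+T^V_{i\to a})^{-1}\big]
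\le\sum_{a\in\N_i}\tr\big[T^V_{i\to a}(I+T^V_a)^{-1}\big].
\end{align*}
Summing over $i$ gives $0<\sum_i\dim V_i\le\sum_a\tr[T_a^V(I+T_a^V)^{-1}]$. The matrix in the $a$-th term has rank $\dim W_a(V)$ and eigenvalues in $[0,1)$, and at least one of these matrices is nonzero. Therefore $\delta(V)<0$.

\emph{Rate.} This part is a variant of the contraction argument in~\cite[Lemma~3]{MSFS}. Suppose that $T_{i\to a}(k)\ge(1-\epsilon)\bar T_{i\to a}$ for all links, with $0\le\epsilon\le1$. Since $\bar R_{a\to i}-I\le\rho\bar R_{a\to i}$,
\[
R_{a\to i}(k)\ge\bar R_{a\to i}-\epsilon(\bar R_{a\to i}-I)\ge(1-\rho\epsilon)\bar R_{a\to i}.
\]
It follows that $Q_i(k+1)\le(1-\rho\epsilon)^{-1}\bQ_i$ and $Q_{i\to a}(k+1)\le(1-\rho\epsilon)^{-1}\bQ_{i\to a}$. So the supposition holds at time $k+1$ with $\rho\epsilon$ in place of $\epsilon$. Starting from $\epsilon=1$ at $k=0$ gives the first upper bound in~\eqref{eq:rate}. Starting from $\epsilon=\alpha/(1+\alpha)$ at $k=1$ gives, for $k\ge2$,
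\[
\Delta Q_i(k)\le\frac{\alpha\rho^{k-1}}{1+\alpha-\alpha\rho^{k-1}}\,I\le\alpha\rho^{k-1}I .
\]
The lower bound follows from monotonicity.
\end{proof}

\begin{rem}
The constants $\rho$ and $\alpha$ are built from the inverses of the $\bQ_{i\to a}$. So the bound of~\cite[Theorem~1]{MSFS} has no meaning outside Assumption~\ref{ass}. The restriction $k\ge2$ is needed even under~\eqref{eq:dom}: for two nodes with one joint measurement, $\alpha=0$ while in general $Q_i(1)\ne\bQ_i$.
\end{rem}

Assumption~\ref{ass} can often be verified without examining subspaces.

\begin{cor}\label{cor}
Each of the following implies Assumption~\ref{ass}, and hence~\eqref{eq:rate}.
\begin{enumerate}
\item[(i)] Every $C_i$ has full column rank.
\item[(ii)] The system is pairwise and satisfies~\eqref{eq:dom}.
\item[(iii)] The system remains observable when any one joint measurement is deleted.
\item[(iv)] The system is pairwise, its graph is not a single cycle, every $C_{a,i}$ has full column rank, and $C_i$ has full column rank whenever $|\N_i|=1$.
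\end{enumerate}
\end{cor}

\begin{proof}
In case (i) there is no nonzero family. In the other cases, fix a family $V\ne0$ and put $d_i=\dim V_i$.

(ii) If $d_i>0$, choose a basis $B_i$ of $V_i$ with $B_i^TQ_i(1)B_i=I$. The matrices $B_i^TC_{a,i}^TC_{a,i}B_i$, $a\in\N_i$, sum to $I$. By~\eqref{eq:dom}, their eigenvalues are less than $1/2$. Taking traces,
\begin{equation}\label{eq:half}
d_i<\frac12\sum_{a\in\N_i}\dim(C_{a,i}V_i)\le\frac12\sum_{a\in\N_i}\dim W_a(V).
\end{equation}
Summing over these nodes gives $\delta(V)<0$.

(iii) By observability, $W_b(V)\ne0$ for some $b$. The joint measurements other than $b$ map $\prod_iV_i$ injectively into $\prod_{a\ne b}W_a(V)$. Thus $\delta(V)\le-\dim W_b(V)<0$.

(iv) We have $d_i=0$ when $|\N_i|=1$. Hence
\[
\sum_a\dim W_a(V)\ge\sum_a\max_{i\in\F_a}d_i\ge\frac12\sum_i|\N_i|d_i\ge\sum_id_i .
\]
Equality throughout forces all $d_i$ to be equal, hence positive, and then all $|\N_i|=2$. The graph would be a single cycle.
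\end{proof}

\section{Kernel Analysis for Singular Limits}\label{sec:ker}

We now drop Assumption~\ref{ass} and ask in which directions the information is lost. Let $\delta^*=\max_V\delta(V)$, which is nonnegative because $\delta(0)=0$. For two families we have
\[
W_a(V+V')=W_a(V)+W_a(V'),\qquad W_a(V\cap V')\subseteq W_a(V)\cap W_a(V').
\]
Hence $\delta(V+V')+\delta(V\cap V')\ge\delta(V)+\delta(V')$. The maximizers of $\delta$ are thus closed under sums and intersections. So there is a smallest maximizer $V^-$ and a largest maximizer $V^+$. Assumption~\ref{ass} says that $V^+=0$.

\begin{lem}\label{lem:upper}
For a well-posed system, $h(k)\le n-\delta^*$ for all $k\ge1$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{thm}\label{thm:kernel}
For every well-posed system, the family $K=(\ker\bQ_i)$ has deficiency $\delta^*$. In particular,
\[
V_i^-\subseteq\ker\bQ_i\subseteq V_i^+\quad\text{for every node }i.
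\]
Moreover, for all $k\ge1$,
\begin{equation}\label{eq:blow}
\prod_i\det Q_i^{-1}(k)\ge e^{(k-1)\delta^*}\prod_i\det Q_i^{-1}(1).
\end{equation}
\end{thm}

\begin{proof}
Lemmas~\ref{lem:limit} and~\ref{lem:upper} give $\delta(K)\ge\delta^*$, so $K$ is a maximizer. The matrices $Q_i^{-1}(k)Q_i(k+1)$ have $n$ positive eigenvalues in total. By Lemmas~\ref{lem:trace} and~\ref{lem:upper}, their sum is at most $n-\delta^*$. Their product is therefore at most $(1-\delta^*/n)^n\le e^{-\delta^*}$. Multiplying over the iterations gives~\eqref{eq:blow}.
\end{proof}

\begin{rem}
The theorem is local. A node with $V_i^+=0$ has a positive definite limit, whatever happens elsewhere in the network. A node with $V_i^-\ne0$ reports an unbounded covariance, however small the noise is.
\end{rem}

\section{Convergence Analysis for the Critical Case}\label{sec:crit}

The remaining case is $\delta^*=0$ with $V^+\neq0$. Some $\bQ_{i\to a}$ is then singular, but all $\bQ_i$ may still be positive definite. In this section we decide when they are.

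Write $(j,b)\prec(i,a)$ if $b\in\N_i\setminus a$ and $j\in\F_b\setminus i$. These are the links whose messages enter the update of $Q_{i\to a}$.

\begin{defn}\label{def}
A \emph{splitting} of a family $V$ consists of decompositions $V_i=\bigoplus_{a\in\N_i}U_{(i,a)}$ and linear maps $G_{q,p}:U_p\to U_q$, one for each pair of links $q\prec p$, such that
\begin{equation}\label{eq:split}
C_{b,i}x+\sum_{j\in\F_b\setminus i}C_{b,j}G_{(j,b),(i,a)}x=0
\quad\text{for all }x\in U_{(i,a)},\ b\in\N_i\setminus a .
\end{equation}
It is \emph{stable} if there are Euclidean norms $\|\cdot\|_p$ on the spaces $U_p$ and a constant $\theta<1$ such that $\sum_{q\prec p}\|G_{q,p}x\|_q^2\le\theta\|x\|_p^2$ for all $p$ and $x\in U_p$.
\end{defn}

Thus a state in $U_{(i,a)}$ can be continued away from $a$, with decaying size, so that no further measurement detects it.

We also use the unwrapped graph~\cite{WF}, that is, the universal covering tree of the bipartite graph. Each of its vertices is a copy of a node or of a joint measurement, and inherits the corresponding matrices. A \emph{configuration} $f$ assigns a state $f_u$ to every node copy $u$, with only finitely many $f_u\ne0$. Let $\|f\|^2=\sum_u\|f_u\|^2$. Let $\E(f)$ be the sum of the squared norms of all noise-free self and joint measurements of $f$ on the tree.

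Fix a copy $u$ of node $i$. By~\eqref{eq:var} and induction, $x^TQ_i(k)x$ is the minimum of $\E(f)$ over configurations with $f_u=x$ that vanish more than $k-1$ joint measurements away from $u$. Therefore
\begin{equation}\label{eq:tree}
x^T\bQ_ix=\inf\{\E(f):f_u=x\}.
\end{equation}

Suppose that all $\bQ_i>0$. Then $\bL_b>0$ by Lemma~\ref{lem:basic}(ii). Let $E_{b,i}x$ be the unique minimizer of $y^T\bL_by$ subject to $y_i=x$, and let $G_{b,j,i}x$ be its $j$-th block. On collections $X=(X_{i\to a})$ of symmetric matrices, define the order-preserving linear map
\[
\Phi(X)_{i\to a}=\sum_{(j,b)\prec(i,a)}G_{b,j,i}^TX_{j\to b}G_{b,j,i}.
\]

\begin{lem}\label{lem:stable}
If the system is well posed and all $\bQ_i>0$, then the spectral radius of $\Phi$ is less than one, and $V^L$ has a stable splitting with $U_{(i,a)}=L_{i\to a}$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

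\begin{thm}\label{thm:critical}
For a well-posed system, the following are equivalent.
\begin{enumerate}
\item[(a)] $\bQ_i>0$ for every node $i$.
\item[(b)] Every $Q_i(k)$ converges exponentially to a positive definite limit.
\item[(c)] There is $c>0$ such that $\E(f)\ge c\|f\|^2$ for every configuration $f$.
\item[(d)] $\delta^*=0$ and $V^+$ has a stable splitting.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (b) implies (a), and (c) implies (a) by~\eqref{eq:tree}. In the auxiliary systems below, spaces of dimension zero are allowed.

\emph{(a) implies (b).} Insert $y_j=G_{b,j,i}x$ in~\eqref{eq:var}. This choice is optimal for the limiting matrices, so
\begin{equation}\label{eq:lin}
0\le Q_{b\to i}(k)-\bQ_{b\to i}\le\sum_{j\in\F_b\setminus i}G_{b,j,i}^T\big(Q_{j\to b}(k)-\bQ_{j\to b}\big)G_{b,j,i}.
\end{equation}
The errors $e(k)=(Q_{i\to a}(k)-\bQ_{i\to a})$ thus satisfy $0\le e(k+1)\le\Phi(e(k))$. They decay exponentially by Lemma~\ref{lem:stable}. By~\eqref{eq:lin}, so does $Q_i(k)-\bQ_i$.

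\emph{(a) implies (c).} Let $X=\sum_{l\ge0}\Phi^l(I)$, so that $X=\Phi(X)+I$. Put $Q^t_{i\to a}=\bQ_{i\to a}-tX_{i\to a}$. Define $Q^t_{b\to i}$ by the minimum in~\eqref{eq:var}, with $Q^t_{j\to b}$ in place of $Q_{j\to b}(k)$. Since $\bL_b>0$, this minimization is strictly convex for small $t$, and its minimizer moves by $O(t)\|x\|$. Hence
\[
Q^t_{b\to i}=\bQ_{b\to i}-t\sum_{j\in\F_b\setminus i}G_{b,j,i}^TX_{j\to b}G_{b,j,i}+O(t^2).
\]
It follows that $S_i+\sum_{b\in\N_i\setminus a}Q^t_{b\to i}=Q^t_{i\to a}+tI+O(t^2)$. Fix $t>0$ so small that, with $c=t/2$,
\begin{equation}\label{eq:sub}
S_i-cI+\sum_{b\in\N_i\setminus a}Q^t_{b\to i}\ge Q^t_{i\to a},\qquad
S_i-cI+\sum_{b\in\N_i}Q^t_{b\to i}\ge0 .
\end{equation}

Root the tree at a node copy. Let $u$ be a copy of $i$ whose parent is a copy of $a$. We claim that the terms of $\E(f)-c\|f\|^2$ belonging to the subtree rooted at $u$ sum to at least $f_u^TQ^t_{i\to a}f_u$. Far from the root, $f$ vanishes on the whole subtree and both sides are zero. The first inequality in~\eqref{eq:sub} carries the claim one level towards the root. At the root, the second inequality gives $\E(f)-c\|f\|^2\ge0$.

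\emph{(a) implies (d).} Theorem~\ref{thm:kernel} gives $\delta^*=\delta(0)=0$. Restrict the states to $V_i^+$, and regard measurement $a$ as taking values in $W_a(V^+)$. We mark the quantities of this restricted system by a tilde. It is well posed and has zero self measurements. It inherits (c) from the original system, so it satisfies (a). By Lemma~\ref{lem:limit},
\[
\sum_a\tr\tilde H_a(k)\to\sum_i\dim V_i^+=\sum_a\dim W_a(V^+).
\]
Since $\tilde H_a(k)\le I$, we get $I-\tilde H_a(k)\to0$ for each $a$. Lemma~\ref{lem:basic}(i) with $F=\F_a$ then gives $W_a(V^+)=\sum_iC_{a,i}\tilde L_{i\to a}$. Thus $\sum_{(i,a)}\dim\tilde L_{i\to a}\ge\sum_i\dim V_i^+$. At each node the spaces $\tilde L_{i\to a}$ form a direct sum inside $V_i^+$, so this sum is all of $V_i^+$. Lemma~\ref{lem:stable}, applied to the restricted system, provides the stable splitting.

\emph{(d) implies (a).} Below, $c_1,c_2,\ldots$ are constants independent of the configuration. First let $g$ be a configuration with values in $V^+$. We show that
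\begin{equation}\label{eq:point}
\|g_u\|^2\le c_1\E(g)\quad\text{for every node copy }u.
\end{equation}
By~\eqref{eq:split}, $C_b$ maps $\prod_{j\in\F_b}U_{(j,b)}$ onto $W_b(V^+)$. As $\delta(V^+)=0$, the total dimensions agree, so each of these maps is injective.

Decompose each $g_u$ according to the splitting. This gives one component $g_p$ for every link $p$ of the tree. Put
\[
\xi_q=g_q-\sum_{p\succ q}G_{q,p}\,g_p .
\]
By~\eqref{eq:split}, the measurement of $g$ at a copy of $b$ equals $\sum_jC_{b,j}\xi_{(j,b)}$, summed over the links at that copy. Injectivity gives $\sum_q\|\xi_q\|_q^2\le c_2\E(g)$. Repeated substitution yields
\[
g_{p_0}=\sum_{l\ge0}\ \sum_{p_0\prec p_1\prec\cdots\prec p_l}G_{p_0,p_1}\cdots G_{p_{l-1},p_l}\,\xi_{p_l}.
\]
The substitution terminates because chains move away from $p_0$ in the tree and $g$ has finite support. Different chains from $p_0$ end at different links, and they project to different chains in the original graph. By stability, the squared Frobenius norms of the products, summed over all chains of length $l$ in the original graph, total at most $n\theta^l$. The Cauchy--Schwarz inequality gives $\|g_{p_0}\|_{p_0}^2\le n(1-\theta)^{-1}c_2\E(g)$, which proves~\eqref{eq:point}.

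Next let $P_a$ be the orthogonal projection onto $W_a(V^+)^\perp$. Consider the quotient system with states in $(V_i^+)^\perp$ and matrices $C_i$ and $P_aC_{a,i}$. A nonzero family $V'$ of this system has deficiency $\delta(V^++V')-\delta(V^+)$. This is negative because $V^+$ is the largest maximizer. By Theorem~\ref{thm:main}, the quotient system is well posed and satisfies (a). Hence it satisfies (c).

Finally, write any configuration as $f=g+g'$, with $g$ valued in $V^+$ and $g'$ in its orthogonal complement. The measurements of $g'$ in the quotient system are orthogonal projections of the measurements of $f$. So $\|g'\|^2\le c_3\E(f)$. Also $\E(g')\le c_4\|g'\|^2$, and therefore $\E(g)\le2\E(f)+2\E(g')\le c_5\E(f)$. With~\eqref{eq:point}, we obtain $\|f_u\|^2\le c_6\E(f)$. Now (a) follows from~\eqref{eq:tree}.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{exa}[Localization]
Consider linearized range measurements in the plane, $z_a=u_a^T(x_i-x_j)+v_a$, where $u_a$ is a unit vector. Start with three anchors having $C_i=I$. Add nodes with $C_i=0$ one at a time, each measuring its range to three earlier nodes in pairwise nonparallel directions. After any one range is deleted, each added node still has two independent ranges to earlier nodes. By Corollary~\ref{cor}(iii), the information matrices converge exponentially to positive definite limits, for all noise levels.

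The results of~\cite{Du,Du2,Sui} do not apply, since $C_i=0$ at the added nodes. Condition~\eqref{eq:dom} fails for all noise levels. Indeed, by~\eqref{eq:half} it requires five ranges at the last node, which has three.
\end{exa}

\begin{exa}[Positive deficiency]
Take the same measurements on a $3$-regular graph with $m$ nodes and no anchors, with pairwise nonparallel directions at each node. The system is well posed. The family $V_i=\mathbb{R}^2$ has deficiency $2m-3m/2=m/2$, so the covariances grow exponentially in the sense of~\eqref{eq:blow}.
\end{exa}

\begin{exa}[The critical case]
On a cycle with scalar states and no self measurements, let $z_a=\gamma x_i-x_{i+1}+v_a$ with $\gamma\ne0$. Here $\delta^*=0$ and $V_i^+=\mathbb{R}$. There are two splittings, one for each orientation, with gains $\gamma$ and $1/\gamma$. By Theorem~\ref{thm:critical}, the limits are positive exactly when $|\gamma|\ne1$.

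This agrees with direct computation. In the two directions, $T(k)=\gamma^{\pm2}(1+T(k-1))$, which gives $\bQ_i=|\gamma^2-1|$. For $|\gamma|=1$ we get $Q_i(k)=2/k$. Dimension counts alone therefore cannot decide the critical case.
\end{exa}

\begin{rem}
Observability itself is neither sufficient nor necessary for positive definite limits. An odd cycle with $\gamma=-1$ is observable and has $\bQ_i=0$. The complete graph on four nodes with $z_a=x_i-x_j+v_a$ and no self measurements is unobservable, yet it satisfies Corollary~\ref{cor}(iv) and has $\bQ_i=3/2$.
\end{rem}

\section{Conclusion}\label{sec:concl}

We have characterized the linear measurement systems for which the information matrices of Algorithm~\ref{alg} converge exponentially to positive definite limits. The dominance condition of~\cite{MSFS} is replaced by a redundancy condition that is necessary and sufficient for the messages sent by the nodes. Outside that condition, the deficiency locates the lost information, and a stable splitting decides the boundary case. These results concern the information matrices. Convergence of the estimates depends in addition on the stability of a linear recursion~\cite{Du,MSFS}, which we have not studied here.

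\appendix

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

The objective in~\eqref{eq:var} is nonincreasing in $k$. The limit over $k$ is thus an infimum and commutes with the minimization. So~\eqref{eq:var} tends to the infimum of the same objective with $\bQ_{j\to a}$ in place of $Q_{j\to a}(k)$. This infimum is attained, as the objective is a nonnegative quadratic function. It is zero exactly when $u=-\sum_jC_{a,j}y_j$ for some $y_j\in L_{j\to a}$, which proves (i). Taking $F=\F_a\setminus i$ and $u=C_{a,i}x$, and adding $x^T\bQ_{i\to a}x$, proves (ii).

For (iii), let $a\ne b$ belong to $\N_i$ and let $x\in L_{i\to b}$. Since $0\le\bQ_{a\to i}\le\bQ_{i\to b}$, we have $\bQ_{a\to i}x=0$. For $y\in L_{i\to a}$ it follows that
\[
y^T\bQ_ix=y^T\bQ_{i\to a}x+y^T\bQ_{a\to i}x=0 .
\]
Also, (i) gives $C_{a,i}x\in\sum_{j\in\F_a\setminus i}C_{a,j}L_{j\to a}$. This proves the formula for $W_a(V^L)$.

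\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

We have $\tr H_a(k)=\sum_{i\in\F_a}t_{a,i}$, where
\[
t_{a,i}=\tr\big[T_{i\to a}(k)\big(R_{a\to i}(k)+T_{i\to a}(k)\big)^{-1}\big].
\]
Replacing $R_{a\to i}(k)$ by the smaller matrix $R_{a\to i}(k-1)$ and applying~\eqref{eq:id} gives
\[
t_{a,i}\le\tr\big[Q_i^{-1}(k)Q_{a\to i}(k-1)\big].
\]
Applying~\eqref{eq:id} directly, and using $Q_{i\to a}(k)+Q_{a\to i}(k)\le Q_i(k)$, gives
\[
t_{a,i}=\tr\big[\big(Q_{i\to a}(k)+Q_{a\to i}(k)\big)^{-1}Q_{a\to i}(k)\big]\ge\tr\big[Q_i^{-1}(k)Q_{a\to i}(k)\big].
\]
Summing both bounds over all links and adding $\sum_i\tr(S_iQ_i^{-1}(k))$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Let $M^\dagger$ denote the pseudoinverse. For $M\ge0$ and $w$ in the range of $M$,
\begin{equation}\label{eq:dual}
w^TM^\dagger w=\sup_y\,(2w^Ty-y^TMy).
\end{equation}
Suppose that $M(k)>0$ decreases to $M$ and that $0\le B\le M$. Write $B$ as a sum of matrices $ww^T$ with $w$ in the range of $M$. Exchanging suprema in~\eqref{eq:dual} shows that $\tr(BM^{-1}(k))\to\tr(BM^\dagger)$. Hence $\tr(S_iQ_i^{-1}(k))\to\tr(S_i\bQ_i^\dagger)$ and
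\[
\tr H_a(k)\to\tr(C_a^TC_a\bL_a^\dagger)=\rank\bL_a-\sum_{i\in\F_a}\tr\big(\bQ_{i\to a}[\bL_a^\dagger]_{ii}\big).
\]
A vector $w$ in the range of $\bQ_{i\to a}$ lies in the range of $\bQ_i$. Placed in block $i$, it also lies in the range of $\bL_a$. So~\eqref{eq:dual} and Lemma~\ref{lem:basic}(ii) give $w^T[\bL_a^\dagger]_{ii}w=w^T\bQ_i^\dagger w$, and we may replace $[\bL_a^\dagger]_{ii}$ by $\bQ_i^\dagger$ above. Since $\sum_{a\in\N_i}\bQ_{i\to a}-S_i=(|\N_i|-1)\bQ_i$, we obtain
\begin{equation}\label{eq:ranks}
\lim_{k\to\infty}h(k)=\sum_a\rank\bL_a-\sum_i(|\N_i|-1)\rank\bQ_i .
\end{equation}

If $y\in\ker\bL_a$, then $C_ay=0$, and $y_i\in K_i$ for all $i\in\F_a$ by Lemma~\ref{lem:basic}(ii). The converse holds because $K_i\subseteq L_{i\to a}$. Thus $\dim\ker\bL_a=\sum_{i\in\F_a}\dim K_i-\dim W_a(K)$, that is,
\[
\rank\bL_a=\sum_{i\in\F_a}\rank\bQ_i+\dim W_a(K).
\]
The right side of~\eqref{eq:ranks} therefore equals $\sum_i\rank\bQ_i+\sum_a\dim W_a(K)=n-\delta(K)$.

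\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Fix a family $V$ and $\epsilon>0$. Let $P_a$ be the orthogonal projection onto $W_a(V)^\perp$. We compare two well-posed systems. The first, marked by $\epsilon$, has $S_i+\epsilon I$ in place of $S_i$. The second, marked by a prime, has in addition $P_aC_{a,i}$ in place of $C_{a,i}$.

By~\eqref{eq:var} and induction, $Q_i'(k)\le Q_i^\epsilon(k)$ and $Q'_{i\to a}(k)\le Q^\epsilon_{i\to a}(k)$. Hence $\Lambda_a'(k)\le\Lambda_a^\epsilon(k)$ and $P_aH_a^\epsilon(k)P_a\le H_a'(k)$. As $H_a^\epsilon(k)\le I$,
\[
\tr H_a^\epsilon(k)\le\tr H_a'(k)+\dim W_a(V).
\]
For $x\in V_i$ we have $Q_i'(k)x=\epsilon x$. So $\epsilon\tr(Q_i'(k)^{-1})\ge\dim V_i$, and
\[
\tr\big(S_iQ_i^\epsilon(k)^{-1}\big)\le\tr\big((S_i+\epsilon I)Q_i'(k)^{-1}\big)-\dim V_i .
\]
Sum these inequalities over $a$ and $i$. The right sides total $h'(k)-\delta(V)$, which is at most $n-\delta(V)$ by Lemma~\ref{lem:trace}. For fixed $k$, the sum of the left sides tends to $h(k)$ as $\epsilon\to0$, because the original system is well posed. Maximizing over $V$ completes the proof.

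\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

By Lemma~\ref{lem:basic}(ii), $\bQ_i$ is a Schur complement of $\bL_b$. Hence $[\bL_b^{-1}]_{ii}=\bQ_i^{-1}$, and
\begin{equation}\label{eq:normal}
y^T\bL_bE_{b,i}x=y_i^T\bQ_ix\quad\text{for all }x,y.
\end{equation}
Taking $y$ supported on block $i$ gives $\bQ_{b\to i}=C_{b,i}^TC_bE_{b,i}$. Let $\bQ$ denote the collection $(\bQ_{i\to a})$. Evaluating the minima in Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:lyap}
\bQ=\Phi(\bQ)+D,\qquad D_{i\to a}=S_i+\sum_{b\in\N_i\setminus a}E_{b,i}^TC_b^TC_bE_{b,i}.
\end{equation}
All terms in~\eqref{eq:lyap} are positive semidefinite. So for $x\in L_{i\to a}$ and $(j,b)\prec(i,a)$,
\begin{equation}\label{eq:inv}
C_bE_{b,i}x=0,\qquad G_{b,j,i}x\in L_{j\to b}.
\end{equation}
With Lemma~\ref{lem:basic}(iii), this shows that the spaces $L_{i\to a}$ and the maps $G_{b,j,i}$ form a splitting of $V^L$.

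Let $r$ be the spectral radius of $\Phi$. If $r<1$, then $X=\sum_{l\ge0}\Phi^l(I)$ satisfies $\Phi(X)=X-I$, and the norms defined by the $X_{i\to a}$ make the splitting stable. It remains to exclude $r\ge1$.

\emph{Step 1: an unstable eigenvector is supported on the kernels.} The adjoint of $\Phi$ for the trace inner product is
\[
\Phi^*(Y)_{j\to b}=\sum_{(i,a)\succ(j,b)}G_{b,j,i}Y_{i\to a}G_{b,j,i}^T .
\]
A linear map that preserves a proper cone has an eigenvector in that cone whose eigenvalue is its spectral radius~\cite[Ch.~1]{BP}. So $\Phi^*(Y)=rY$ for some nonzero $Y\ge0$. By~\eqref{eq:lyap},
\[
(1-r)\langle Y,\bQ\rangle=\langle Y,D\rangle .
\]
If $r\ge1$, then $\langle Y,D\rangle=0$. Every $x$ in the range of $Y_{i\to a}$ then satisfies $S_ix=0$ and $C_bE_{b,i}x=0$ for $b\in\N_i\setminus a$. Hence $\bQ_{b\to i}x=0$ for these $b$, and $x\in L_{i\to a}$.

\emph{Step 2: $\Phi^*$ contracts on the kernels.} For $M>0$ and a subspace $U$ with basis matrix $B$, write $[M;U]=B(B^TMB)^{-1}B^T$. This matrix has range $U$. We use two elementary facts.
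\begin{itemize}
\item If $U_1,\ldots,U_s$ are mutually $M$-orthogonal, then $\sum_l[M;U_l]\le M^{-1}$. This is Bessel's inequality.
\item If $0\le Z\le M^{-1}$ and the range of $Z$ lies in $U$, then $Z\le[M;U]$. Indeed, $\Pi=[M;U]M$ projects onto $U$, so $Z=\Pi Z\Pi^T\le\Pi M^{-1}\Pi^T=[M;U]$.
\end{itemize}

Put $\Gamma_{i\to a}=[\bQ_i;L_{i\to a}]$ and fix a link $(j,b)$. Consider the subspaces $E_{b,i}L_{i\to a}$ for $(i,a)\succ(j,b)$, together with the subspace $U_0$ of vectors $y$ having $y_j\in L_{j\to b}$ and all other blocks zero. We claim that they are mutually $\bL_b$-orthogonal.

Take $x\in L_{i\to a}$, and take $y$ in one of the listed subspaces other than $E_{b,i}L_{i\to a}$. If $y\in U_0$, then $y_i=0$. If $y\in E_{b,i}L_{i\to a'}$ with $a'\ne a$, then $y_i\in L_{i\to a'}$. If $y\in E_{b,i'}L_{i'\to a'}$ with $i'\ne i$, then $y_i\in L_{i\to b}$ by~\eqref{eq:inv}, and $b\ne a$. In each case $y_i^T\bQ_ix=0$ by Lemma~\ref{lem:basic}(iii). The claim now follows from~\eqref{eq:normal}.

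Since $E_{b,i}^T\bL_bE_{b,i}=\bQ_i$, we have $[\bL_b;E_{b,i}L_{i\to a}]=E_{b,i}\Gamma_{i\to a}E_{b,i}^T$. Apply the first fact and take the $(j,j)$ block. This gives
\[
\Phi^*(\Gamma)_{j\to b}+Z_{j\to b}\le\bQ_j^{-1},
\]
where $Z_{j\to b}\ge0$ is the $(j,j)$ block of $[\bL_b;U_0]$ and has range exactly $L_{j\to b}$. By~\eqref{eq:inv}, the range of the left side lies in $L_{j\to b}$. The second fact therefore improves the right side to $\Gamma_{j\to b}$. As $Z_{j\to b}$ and $\Gamma_{j\to b}$ have the same range, $\Phi^*(\Gamma)\le\theta\Gamma$ for some $0\le\theta<1$.

If $r\ge1$, Step 1 gives $Y\le c\Gamma$ for some $c>0$. Then $0\le r^lY\le c\theta^l\Gamma$ for all $l$, which forces $Y=0$. This contradiction proves $r<1$.

\begin{thebibliography}{99}

\bibitem{WF} Y. Weiss and W. T. Freeman, ``Correctness of belief propagation in Gaussian graphical models of arbitrary topology,'' \emph{Neural Comput.}, vol.~13, 2001.

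\bibitem{MJW} D. M. Malioutov, J. K. Johnson, and A. S. Willsky, ``Walk-sums and belief propagation in Gaussian graphical models,'' \emph{J. Mach. Learn. Res.}, vol.~7, 2006.

\bibitem{MVR} C. C. Moallemi and B. Van Roy, ``Convergence of min-sum message passing for quadratic optimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{SW} Q. Su and Y.-C. Wu, ``Convergence analysis of the variance in Gaussian belief propagation,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.

\bibitem{Wat} Y. Watanabe, ``Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points,'' arXiv:2611.29381, 2026.

\bibitem{Cos} M. Cosovic, M. Delalic, D. Raca, and D. Vukobratovic, ``Observability analysis for large-scale power systems using factor graphs,'' arXiv:1907.10338.

\bibitem{KSP} F. Kamper, S. J. Steel, and J. A. du Preez, ``On the convergence of Gaussian belief propagation with nodes of arbitrary size,'' \emph{J. Mach. Learn. Res.}, 2020.

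\bibitem{Du} J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, ``Convergence analysis of distributed inference with vector-valued Gaussian belief propagation,'' \emph{J. Mach. Learn. Res.}, vol.~18, no.~172, 2018.

\bibitem{Du2} J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, ``Convergence analysis of belief propagation for pairwise linear Gaussian models,'' arXiv:1706.04074, 2017.

\bibitem{Sui} T. Sui, D. Marelli, M. Fu, and R. Lu, ``Accuracy analysis for distributed weighted least-squares estimation in finite steps and loopy networks,'' arXiv:1806.09104, 2018.

\bibitem{MSFS} D. Marelli, T. Sui, M. Fu, and X. Sun, ``Convergence and accuracy analysis for a distributed static state estimator based on Gaussian belief propagation,'' arXiv:2004.01969, 2020.

\bibitem{Fos} R. M. Foster, ``The average impedance of an electrical network,'' in \emph{Reissner Anniversary Volume: Contributions to Applied Mechanics}, 1949.

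\bibitem{IIM} H. Ito, S. Iwata, and K. Murota, ``Block-triangularizations of partitioned matrices under similarity/equivalence transformations,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~15, 1994.

\bibitem{HH} M. Hamada and H. Hirai, ``Maximum vanishing subspace problem, CAT(0)-space relaxation, and block-triangularization of partitioned matrix,'' arXiv:1705.02060, 2017.

\bibitem{Lin} P. A. Linnell, ``Division rings and group von Neumann algebras,'' \emph{Forum Math.}, vol.~5, 1993.

\bibitem{MSY} T. Mai, R. Speicher, and S. Yin, ``The free field: Realization via unbounded operators and Atiyah property,'' \emph{J. Funct. Anal.}, vol.~285, 2023.

\bibitem{Aom} K. Aomoto, ``Point spectrum on a quasi homogeneous tree,'' \emph{Pacific J. Math.}, vol.~147, 1991.

\bibitem{BGM} J. Banks, J. Garza-Vargas, and S. Mukherjee, ``Point spectrum of periodic operators on universal covering trees,'' \emph{Int. Math. Res. Not.}, 2022.

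\bibitem{BP} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\end{thebibliography}

\end{document}
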